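# Characterizing the Safety Regret Curves of Linear Systems with Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safety regret of Liu and Ozay measures the loss of safe initial states when disturbances are previewed for only $p$ steps. For linear systems, they bound it by a decaying exponential under four assumptions: stabilizability, convex compact constraints, and two interiority conditions. We determine which regret curves occur under these assumptions. Up to constant factors and for large $p$, they are exactly the sequences with $\epsilon_{p+k}\le K\kappa^k\epsilon_p$ for some $K$ and $\kappa<1$. Every suitably normalized sequence with $\epsilon_{p+1}\le\kappa\epsilon_p$ is attained exactly by one six-state system with a two-parameter family of polytopic state-input constraints. For rational polytopic data in unrestricted dimension, the only further restriction is lower semicomputability, and finite-time convergence is not semidecidable. If any one assumption is removed, or a second disturbance without preview is allowed, every suitably normalized sequence that decreases to zero occurs.

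**Index Terms:** preview control, controlled invariant sets, safety regret, converse theorems.

## I. Introduction

A controller that sees disturbances coming can keep a system safe from more initial states. Looking further ahead costs sensing and computation, so a designer needs to know how the benefit depends on the preview horizon. Liu and Ozay [1] formalized this question through the *safety regret* $d_p$. This is the distance between the set of states that are safe for some $p$-step preview and the limit of these sets. For linear systems satisfying four assumptions, they proved that $d_p$ decays exponentially. They also gave a sufficient test for $d_p$ to vanish at a finite horizon.

In the examples solved in closed form in [1], [2], the regret is geometric or eventually zero. This suggests several improvements, at least for polytopic constraints. One might expect an exponential lower bound whenever the regret never vanishes, a well-defined decay rate, or a complete test for finite-time convergence. One might also expect some rate to survive without the interiority assumptions, which [1] regards as mild, or for disturbances with different horizons, which [1] leaves as future work.

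In this work, we show that none of these improvements is possible without new hypotheses. Our contributions are as follows:

- Under the assumptions of [1], we characterize the regret curves up to constant factors, both for real data and for rational polytopic data. We also show that no algorithm can recognize all cases of finite-time convergence (Section III).
- We construct a six-state polytopic system whose regret equals a prescribed sequence at every $p\ge1$. Apart from a normalization, the sequence need only obey the contraction inequality of [1] (Section IV).
- We show that the regret can decay arbitrarily slowly if any one assumption is removed, or if a second disturbance has no preview (Section V). For rational data, it can then decay more slowly than every computable rate (Section VI).

### A. Related Works

The closest results are the upper bound of [1] and the scalar example of [2], for which that bound is exact [1, Sec. VI-A]. That example establishes sharpness for geometric curves. To our knowledge, the set of all possible curves has not been determined before. Exponential upper bounds are also known for backward reachable sets [3] and for quadratic costs with preview [4], [5]. Convergence of $H_\infty$ preview controllers is studied in [6].

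For games with lookahead, exponential bounds on the necessary lookahead hold for winning conditions given by deterministic parity automata [7], while context-free conditions lead to undecidability [8]. Stability of linear model predictive control is also undecidable [9]. Our main theorem is closer in spirit to the result that every nonincreasing convergence curve occurs for GMRES [10].

We borrow four ideas. Asking a player to predict a future letter is standard in delay games [7]. Storing an infinite word in one real coefficient goes back at least to [11]. Using a parabola to expose spurious convex combinations is due to Monniaux [12]. Evaluating Diophantine polynomials by matrix products is classical [13].

**Notation:** We write $\mathcal B^n=[-1,1]^n$, and $d(\cdot,\cdot)$ for the Euclidean Hausdorff distance. A *null sequence* is a nonnegative sequence tending to zero. Two nonnegative sequences are *comparable* if, for all large $p$, each is at most a constant multiple of the other. A sequence $(\epsilon_p)$ is *lower semicomputable* if a program enumerates the pairs $(p,c)$ with $c$ rational and $c<\epsilon_p$.

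## II. Preliminaries

### A. Systems with preview and safety regret

Consider the linear system
$$x(t+1)=Ax(t)+Bu(t)+Ew(t),\qquad x\in\mathbb R^n,\quad w\in D,\tag{1}$$
with safety constraint $(x,u)\in S$. It is *polytopic* if $S$ and $D$ are polytopes, and *rational* if its matrices and polytopes have rational descriptions.

With $p$-step preview, the controller observes the augmented state $(x(t),w(t),\dots,w(t+p-1))\in\mathbb R^n\times D^p$. The augmented system is disturbed by $w(t+p)$. A set of augmented states is a *robust controlled invariant set* (RCIS) if each of its points has an input with $(x,u)\in S$ that keeps the successor in the set for every disturbance.

Let $C_{max,p}$ be the maximal RCIS and $P_p$ its projection onto $x$. The sets $P_p$ increase with $p$ [2]. The safety regret is
$$d_p=d(P_p,P_\infty),\qquad P_\infty=\operatorname{cl}\bigcup_pP_p.\tag{2}$$

The *disturbance collaborative system* treats $w\in D$ as a second input. We write $C_{co}$ for its maximal controlled invariant set, and
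$$Pre(X)=\{x\mid \exists u,w:\ (x,u,w)\in S\times D,\ Ax+Bu+Ew\in X\}.$$

### B. Assumptions and the known upper bound

The following assumptions are those of [1], with the same numbering.

**Assumption 1.** The pair $(A,[B\ E])$ is stabilizable.

**Assumption 2.** Both $S$ and $D$ are compact convex sets.

**Assumption 3.** System (1) has an equilibrium $(x_e,u_e,w_e)\in\operatorname{int}(S\times D)$ with $x_e\in P_{p_0}$ for some $p_0$.

**Assumption 4.** This equilibrium satisfies $x_e\in\operatorname{int}P_{p_0}$.

Scalings $\lambda C_{co}$ are always taken about $x_e$. For $p\ge p_0$, define the relative regret
$$e_p=1-\max\{\lambda\in[0,1]\mid \lambda C_{co}\subseteq P_p\}.$$

**Theorem 1** ([1, Lemmas 1–3, Theorem 3, Corollary 2]). *Under Assumptions 1–4, each $P_p$ is convex and compact, $Pre(P_p)\subseteq P_{p+1}$, and $P_\infty=C_{co}$. Moreover:*

*(i) For $\lambda,\lambda'\in(0,1)$, we have $Pre^k(\lambda C_{co})\supseteq\lambda'C_{co}$ for all large $k$.*

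*(ii) There are $N\ge1$ and $\kappa_0\in(0,1)$ such that $e_{p+N}\le\kappa_0e_p$ for all large $p$.*

*(iii) If $\gamma C_{co}\subseteq Pre(\{x_e\})$ with $\gamma\in(0,1]$, then*
$$e_{p+1}\le(1-\gamma)e_p\qquad(p\ge p_0).\tag{3}$$

Parts (ii) and (iii) result from taking $p$ as the initial horizon in [1, Theorem 3].

## III. The Possible Regret Curves

### A. Necessary conditions

**Definition 1.** A nonnegative sequence is *uniformly exponential* if there are $K\ge1$ and $\kappa\in(0,1)$ such that
$$\epsilon_{p+k}\le K\kappa^k\epsilon_p\quad\text{for all large }p\text{ and all }k\ge0.\tag{4}$$

**Lemma 1.** *Under Assumptions 1–4, $(d_p)_{p\ge p_0}$ is uniformly exponential. For a rational polytopic system, it is also lower semicomputable.*

The first assertion is a reformulation of Theorem 1(ii). The proof is in Appendix A.

### B. Sufficiency

Consider the fully actuated system
$$x(t+1)=u(t)+(0,\dots,0,1)^\top w(t),\qquad x,u\in\mathbb R^n,\quad D=[-2,2].\tag{5}$$
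For $n=6$, Section IV defines explicit polytopic safe sets $S(\kappa,\omega)$ that depend on two real parameters.

**Theorem 2.** *Let $\kappa\in(0,1]$, and let $(\epsilon_p)_{p\ge1}$ be a null sequence with $\epsilon_1\le\kappa/2$ and $\epsilon_{p+1}\le\kappa\epsilon_p$.*

*(i) For some $\omega\in[0,1]$, system (5) with $n=6$ and safe set $S(\kappa,\omega)$ satisfies, for every $p\ge1$,*
$$P_p=[\epsilon_p,1]\times\mathcal B^{n-1},\qquad C_{co}=[0,1]\times\mathcal B^{n-1},\qquad d_p=\epsilon_p.\tag{6}$$

*(ii) If $\kappa$ is rational and $(\epsilon_p)$ is lower semicomputable, then (6) holds for some $n$ and some rational polytope $S$. Both can be computed from $\kappa$ and a program for the sequence.*

*(iii) If $\kappa<1$, the systems in (i) and (ii) satisfy Assumptions 1–4 with $p_0=1$. They have $e_p=4\epsilon_p/3$, and the largest $\gamma$ allowed in Theorem 1(iii) is $1-\kappa$.*

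For these systems, (3) reads $\epsilon_{p+1}\le\kappa\epsilon_p$. Thus the inequality of [1] is the only relation between the regrets at different horizons, even for polytopes in a fixed dimension.

**Theorem 3.** *Let $(\epsilon_p)$ be a nonnegative sequence.*

*(i) It is comparable to the regret of a linear system satisfying Assumptions 1–4 if and only if it is uniformly exponential. A six-state polytopic system then suffices.*

*(ii) It is comparable to the regret of a rational polytopic system satisfying Assumptions 1–4 if and only if it is comparable to a uniformly exponential, lower semicomputable sequence.*

*Proof.* Necessity follows from Lemma 1, since comparability preserves uniform exponentiality.

For sufficiency, take $\kappa$ rational in (4) and put
$$\tilde\epsilon_p=c\sup_{k\ge0}\kappa^{-k}\epsilon_{p+k},$$
where $c>0$ is rational and small enough that $\tilde\epsilon_1\le\kappa/2$. Then $\tilde\epsilon_{p+1}\le\kappa\tilde\epsilon_p$, and $c\epsilon_p\le\tilde\epsilon_p\le cK\epsilon_p$ for large $p$. This operation preserves lower semicomputability. Apply Theorem 2. ∎

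### C. Lower bounds and finite-time convergence

We say that system (5) has a *strict margin* if, with one step of preview, it has a nonempty RCIS for the larger disturbance set $\frac32D$ and some compact safe set inside $\operatorname{int}S$.

**Corollary 1.** *Consider polytopic systems (5) satisfying Assumptions 1–4.*

*(i) For every positive sequence $(f_p)$, some such system has $0<d_p\le f_p$ for all $p\ge1$.*

*(ii) For rational data, with $n$ part of the input, no algorithm halts exactly on the systems with $d_p=0$ for some $p$. No algorithm halts exactly on the others.*

*Both statements remain true for systems with a strict margin.*

*Proof.* Apply Theorem 2 with $\kappa=1/2$. For (i), take $\epsilon_p=2^{-p-1}\min(1,f_1,\dots,f_p)$.

For (ii), let a program enumerate $U\subseteq\mathbb N$. Put $\epsilon_p=2^{-p-1}$ if $U$ has an element at least $p$, and $\epsilon_p=0$ otherwise. This sequence is lower semicomputable, uniformly in the program. It reaches zero exactly when $U$ is finite. Finiteness of an enumerated set is $\Sigma^0_2$-complete [14], so neither it nor its negation is semidecidable.

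Appendix E supplies the strict margin. ∎

Hence the test for finite-time convergence in [1, Algorithm 3] cannot be made complete.

**Remark 1.** That test, run without an iteration cap, is complete under Assumptions 1–4 and the extra hypothesis $\operatorname{rank}E=n$. Move the equilibrium to the origin and choose $\delta\in(0,1)$ with $-\delta C_{co}\subseteq ED$. From $x(0)\in P_p$, the continuation $w(p)=0$ gives a safe trajectory with $x(p+1)\in C_{co}$. Changing only $w(p)$ moves this endpoint into $(1-\delta)C_{co}$. By Theorem 1(i), there is then a fixed $M$ with
$$Pre^{p-p_0}(P_{p_0})\subseteq P_p\subseteq Pre^{p+M}(P_{p_0})\qquad(p\ge p_0).$$
So $P_p$ reaches $C_{co}$ if and only if $Pre^k(P_{p_0})$ does, which is what the test checks.

## IV. Constructing Systems with Prescribed Regret

One state coordinate will serve as a reserve. It can grow during the first $p$ steps, for which the projection in (2) selects favorable disturbances. Afterwards, the disturbance runs a prediction test. A controller with $p$-step preview passes exactly when its reserve is at least a threshold $\eta_p$.

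### A. Prediction tests

We use three letters: the signs $+,-$, identified with $\pm1$, and a reset letter $\mathsf r$. An infinite word $\sigma_0\sigma_1\cdots$ is *admissible* if every $-$ immediately follows a $+$. It is *proper* if, in addition, $\mathsf r$ occurs at position $0$ and nowhere else.

**Definition 2.** A *test* consists of nonempty polytopes $T_+,T_-,T_{\mathsf r}\subseteq[0,1]\times\mathcal B^q\times\mathcal B^q$, each closed under increasing the first coordinate within $[0,1]$.

A *$(p,\theta)$-strategy* on a set of words assigns to each word a sequence $y(0),y(1),\dots$ such that $(\theta,y(t),y(t+1))\in T_{\sigma_t}$ for all $t$, and $y(t+1)$ depends only on $\sigma_0,\dots,\sigma_{t+p-1}$.

The test has *thresholds* $\eta_p\in[0,1]$ if, for every $p\ge1$:

- **(T1)** There is a $(p,\eta_p)$-strategy on the admissible words with $y(0)$ independent of the word.
- **(T2)** There is no $(p,\theta)$-strategy on the proper words when $\theta<\eta_p$.

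### B. From tests to linear systems

Given a test, let $n=q+2$. Write the state and input of (5) as $x=(\theta,y,h)$ and $u=(\theta',y',v)$, so that the successor is $(\theta',y',v+w)$. For $h,s\in\{\pm1\}$, define the letter $\ell(h,s)$ by
$$\ell(\pm1,1)=+,\qquad\ell(1,-1)=-,\qquad\ell(-1,-1)=\mathsf r.$$
Let $X=[0,1]\times\mathcal B^{n-1}$, and define
$$\begin{aligned}
S_0&=\{(x,u)\in X\times X\mid \kappa\theta'\le\theta,\ v=0\},\\
S_{h,s}&=\{((\theta,y,h),(\theta,y',-s))\mid(\theta,y,y')\in T_{\ell(h,s)}\},\\
S&=\operatorname{conv}\Big(S_0\cup\bigcup_{h,s}S_{h,s}\Big).
\end{aligned}\tag{7}$$

An extreme disturbance $w=2s$ forces $v=-s$ and makes the next value of $h$ equal to $s$. Two consecutive extreme disturbances therefore select one face $S_{h,s}$ of $S$.

**Lemma 2.** *If the test has thresholds $(\eta_p)$ and $\kappa\in(0,1]$, then system (5) with safe set (7) has $P_p=[\kappa^p\eta_p,1]\times\mathcal B^{n-1}$ for all $p\ge1$.*

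The proof is in Appendix B.

### C. Tests with prescribed thresholds

Take $q=4$ and $y=(g,c,a,b)$. Here $g$ is a guess, $c$ is a stake, and $(a,b)$ stores a program. There are four instructions, each with a base-16 digit $m$:

| Instruction | $m$ | Constraints on reading the sign $s$ |
|---|---|---|
| $\mathsf L_0$ (load 0) | $0$ | $c'=c/2$ |
| $\mathsf L_1$ (load 1) | $5$ | $c'=(c+1)/2$ |
| $\mathsf H$ (hold) | $10$ | $c'=c,\ \ g'=g$ |
| $\mathsf C$ (check) | $15$ | $c'=0,\ \ c-sg\le\theta$ |

Each instruction also imposes
$$16a=m+a',\qquad256b=m^2+2ma'+b'.\tag{8}$$
It thus defines a polytope in $[0,1]\times\mathcal B^4\times\mathcal B^4$. Let $T_s$ be the convex hull of these four polytopes, and let
$$T_{\mathsf r}=[0,1]\times\mathcal B^4\times\{(0,0,\omega,\omega^2)\}.$$
This is a test. We denote its safe set (7) by $S(\kappa,\omega)$.

For an integer $k\ge1$ and a dyadic number $c=\sum_{i=1}^j\beta_i2^{-i}$, with $j\ge1$ and $\beta_i\in\{0,1\}$, define the *block* $(k,c)$ as
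$$\mathsf L_{\beta_j}\cdots\mathsf L_{\beta_1}\,\mathsf H^{k-1}\,\mathsf C.$$
Starting from stake zero, the block loads $c$. It then checks the guess made at the last load against the sign read $k$ steps later.

**Lemma 3.** *Concatenate any infinite list of blocks $(k_i,c_i)$. Let $m_1,m_2,\dots$ be the resulting digits, and put $\omega=\sum_{t\ge1}m_t16^{-t}$. Then the test has thresholds*
$$\eta_p=\sup\{c_i\mid k_i\ge p\},\qquad\sup\emptyset=0.$$

Listing all $(k,c)$ with dyadic $c\in[0,1)$ and $c\le\eta_k$ therefore realizes any nonincreasing sequence $(\eta_p)$ in $[0,1]$.

The difficulty is that a convex hull lets the controller mix instructions. Appendix C shows that any mixing pushes $(a,b)$ below the parabola $b=a^2$, after which (8) drives it out of the box.

Appendix D proves the following rational counterpart.

**Lemma 4.** *Every nonincreasing lower semicomputable sequence in $[0,1]$ is the threshold sequence of a test with rational polytopes. The test can be computed from a program for the sequence.*

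*Proof of Theorem 2.* The sequence $\eta_p=\kappa^{-p}\epsilon_p$ is nonincreasing and lies in $[0,1/2]$. Lemmas 2–4 give the formula for $P_p$. The state projection of $S$ is $X$, and $S_0$ with $w=0$ keeps $X$ invariant. Hence $C_{co}=X$, and (6) follows.

Let $\kappa<1$. Take $x_e=u_e=(3/4,0,\dots,0)$ and $w_e=0$. Within the hyperplane $v=0$, the set $S_0$ contains a neighborhood of $(x_e,u_e)$. The convex set $S$ also has points on both sides of this hyperplane, so $(x_e,u_e)\in\operatorname{int}S$. Since $\epsilon_1\le1/2$, we have $x_e\in\operatorname{int}P_1$. Assumptions 1 and 2 are immediate.

Every point of $S$ satisfies $\kappa\theta'\le\theta$. Together with the definition of $S_0$, this gives $Pre(\{x_e\})=[3\kappa/4,1]\times\mathcal B^{n-1}$. The smallest first coordinate in $\lambda C_{co}$ is $\frac34(1-\lambda)$, which yields the stated values of $\gamma$ and $e_p$. ∎

## V. Relaxing the Assumptions

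We now remove the assumptions one at a time. We also consider two disturbances, of which only one is previewed. In that setting, $P_p$ is defined by augmenting the state with the previewed channel only, while $E$ and $D$ in the assumptions refer to both channels.

**Theorem 4.** *Let $(\epsilon_p)$ be a nonincreasing null sequence with $\epsilon_1\le1/2$. Each of the following classes contains a linear system with at most seven states and $d_p=\epsilon_p$ for all $p\ge1$:*

*(i) Assumptions 2–4 hold.*

*(ii) Assumptions 1, 3 and 4 hold, $D$ is an interval, and $S$ is a union of two polytopes.*

*(iii) Assumptions 1–4 hold, except that the equilibrium may lie on the boundary of $S\times D$.*

*(iv) Assumptions 1–3 hold.*

*(v) Assumptions 1–4 hold, and there are two scalar disturbances, one with $p$-step preview and one with none.*

*Except in (ii), the system is polytopic. If $(\epsilon_p)$ is lower semicomputable, the data can be made rational by allowing more states.*

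*Proof.* Let $S^1$ be the safe set from Theorem 2 with $\kappa=1$. It proves (iii), using the same equilibrium as before.

(i) Delete the input $\theta'$ and substitute $\theta'=\theta$ in both the dynamics and $S^1$. This only restricts the controller. The controller of Appendix B already uses $\theta'=\theta$ when $\kappa=1$, so $P_p$ is unchanged. The set $S_0$ is now a full box within $v=0$, so the equilibrium is interior by the preceding argument.

(ii) Add to $S^1$ the cube of half-width $1/8$ centered at $(x_e,u_e)$. The equilibrium becomes interior, and $P_p$ can only grow within $X$. The reserve cannot increase in $S^1$, and the cube requires $\theta\ge5/8$. A safe trajectory starting with $\theta<\epsilon_p$ therefore never uses the cube. Hence $P_p$ is unchanged.

(iv) Take a test with thresholds $\eta_p=\epsilon_p/\sqrt{1-\epsilon_p^2}$. Use the state $(z,\theta,y,h)$, the input $(y',v)$, and the successor $(z/2,\theta/2,y',v+w)$. In (7), let $S_0$ consist of all points with $v=0$ and all other coordinates in $[-1,1]$. Replace $S_{h,s}$ by the polytope
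$$\{((z,z\theta,zy,h),(zy'/2,-s))\mid z\in[0,1],\ (\theta,y,y')\in T_{\ell(h,s)}\}.$$
We claim that
$$P_p=\{(z,\theta)\mid0\le z\le1,\ \eta_pz\le\theta\le z\}\times\mathcal B^{q+1}.$$

For "$\supseteq$", use the inputs $(y',v)$ of Appendix B, with $y'$ multiplied by the next value of $z$. For "$\subseteq$", use the disturbances from the second half of Appendix B. The constraint at time $p+1$ forces $0\le\theta(0)\le z(0)$. If $z(0)>0$, dividing $y$ by $z$ from time $p+1$ on gives a $(p,\theta(0)/z(0))$-strategy on the proper words, so (T2) applies.

The system is stabilizable, and the origin is an interior equilibrium whose state lies in $P_1$. The regret is the distance from $(1,0)$ to the line $\theta=\eta_pz$, namely $\eta_p/\sqrt{1+\eta_p^2}=\epsilon_p$.

(v) Let $S^0$ be (7) for the test defining $S^1$, but with $\kappa=0$. Add a state $z$, constrained to $[0,2]$, with successor $\theta-\theta'+\tilde w$. The new disturbance $\tilde w\in[0,1]$ has no preview.

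An input keeps $z$ safe for every $\tilde w$ exactly when $\theta'\le\theta$. Since $\theta'=\theta$ on each $S_{h,s}$, we have $S^0\cap\{\theta'\le\theta\}=S^1$. Therefore
$$P_p=[\epsilon_p,1]\times\mathcal B^{q+1}\times[0,2].$$
The disturbance collaborative system is controllable. The previous equilibrium, extended by $z=\tilde w=1/2$, satisfies Assumptions 3 and 4.

Using Lemma 4 in place of Lemma 3 gives the rational versions. ∎

## VI. Examples

### A. A regret curve with no decay rate

Fix a rational $\kappa\in(0,1)$, and let $N_j=2^{3^j}$ for $j\ge0$. Put $\epsilon_1=\kappa/2$ and
$$\epsilon_p=\tfrac12\kappa^p2^{-N_j^2}\qquad(N_j\le p<N_{j+1}).$$
Theorem 2 gives a rational polytopic system that satisfies Assumptions 1–4 and has this regret. Evaluating at $p=N_j$ and $p=N_{j+1}-1$ shows that
$$\liminf_p d_p^{1/p}=0,\qquad\limsup_p d_p^{1/p}=\kappa.$$

### B. Decay slower than every computable rate

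Let $\epsilon_p$ be the supremum of $1/(j+2)$ over those $j\ge0$ for which some program of index at most $j$ halts on input $j$ with output at least $p$. This sequence is nonincreasing and lower semicomputable. It tends to zero because finitely many values of $j$ produce only finitely many outputs.

Let $(f_p)$ be any computable nonincreasing null sequence of positive rationals. The function $\Phi(j)=\min\{p\mid f_p\le1/(j+3)\}$ is nondecreasing, unbounded, and computed by a program of some index $j_0$. For $p>\Phi(j_0)$, let $j$ be least with $\Phi(j)\ge p$. Then $j>j_0$ and $p>\Phi(j-1)$, so
$$\epsilon_p\ge\frac1{j+2}\ge f_p.$$
Thus each class in Theorem 4 contains a single rational system whose regret tends to zero but eventually dominates every such $(f_p)$.

## VII. Conclusion

We characterized, up to constant factors, the safety regret curves of linear systems under the assumptions of [1]. Uniform exponential decay is the only restriction for real data, and lower semicomputability is the only additional one for rational polytopic data. No rate survives the removal of any one assumption or the addition of a disturbance without preview.

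Our safe sets couple states and inputs and are finely tuned, so the results do not describe typical systems. Those in Theorem 2 also tolerate no enlargement of $D$. Corollary 1 holds with a strict margin, but we do not know whether Theorem 3(i) does. The smallest dimension in which Theorem 2(i) holds is also open.

## Appendix

### A. Proof of Lemma 1

Move $x_e$ to the origin, and let $C_{co}$ lie between centered balls of radii $r_1>0$ and $r_2$. Then $d_p\le r_2e_p$. On unit vectors, the support functions satisfy
$$h_{P_p}\ge h_{C_{co}}-d_p\ge(1-d_p/r_1)h_{C_{co}},$$
so $e_p\le d_p/r_1$. Monotonicity and Theorem 1(ii) give $e_{p+k}\le\kappa_0^{k/N-1}e_p$ for large $p$. Hence $(d_p)$ satisfies (4).

For rational data, return to the original coordinates. Fix a rational box $Q\subseteq P_{p_0}$ with $x_e$ in its interior. The sets $I_k=Pre^k(Q)\subseteq C_{co}$ are computable rational polytopes. They converge to $C_{co}$ by Theorem 1(i).

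For $j\ge1$, the augmented states that can be kept safe for $j$ steps also form a computable rational polytope. By compactness, these polytopes decrease to $C_{max,p}$ [15], and their projections $O_{p,j}$ decrease to $P_p$. Therefore
$$d_p=\sup_{j,k}\ \max_{x\text{ a vertex of }I_k}\operatorname{dist}(x,O_{p,j}).$$
Each distance is the square root of a computable rational, uniformly in $p,j,k$. This proves lower semicomputability. ∎

### B. Proof of Lemma 2

*The inclusion "$\supseteq$".* Let $x(0)\in X$ with $\theta(0)\ge\kappa^p\eta_p$. Take the strategy from (T1), with initial value $y_*$. Choose the initial preview $w(0)=\dots=w(p-1)=-1$. For $t<p$, apply
$$u(t)=(\min(1,\theta(t)/\kappa),\,y_*,\,0).$$
These state-input pairs lie in $S_0$. They give $\theta(p)\ge\eta_p$, $y(p)=y_*$ and $h(p)=-1$.

Suppose that $w(t)=2s(t)$ with $s(t)=\pm1$ for $t\ge p$, and put $s(p-1)=-1$. The word $\sigma_j=\ell(s(p+j-1),s(p+j))$ is admissible. At time $p+j$, the controller knows $\sigma_0,\dots,\sigma_{j+p-1}$. It can therefore choose $y'$ according to the strategy, with $\theta'=\theta$ and $v=-s(p+j)$. Since a test allows increases of the reserve, each resulting pair lies in the corresponding $S_{h,s}$.

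Let $Z$ be the set of augmented states visited from time $0$ on, over all these continuations. Each point of $Z$ has a safe input whose successors under both new disturbances $\pm2$ lie in $Z$. By linearity and convexity of $S$, the set $\operatorname{conv}Z$ is an RCIS for $D=[-2,2]$. Hence $x(0)\in P_p$.

*The inclusion "$\subseteq$".* Let $x(0)\in P_p$, so that $x(0)\in X$. Fix an initial preview that places the augmented state in $C_{max,p}$, and a safe feedback that keeps it there. For each proper word $\sigma$, continue with
$$w(p)=w(p+1)=-2,\qquad w(p+1+j)=2\sigma_j\quad(j\ge1).$$

On $S$ we have $|h|,|v|\le1$. Thus $w(t)=2s$ forces $v(t)=-s$ and $h(t+1)=s$. A point of $S$ with $|v|=1$ has no component from $S_0$, so $\theta$ is constant from time $p$ on. Since $\kappa\theta'\le\theta$ throughout $S$, this constant is at most
$$\theta^*=\min(1,\kappa^{-p}\theta(0)).$$

From time $p+1$ on, $(h,v)$ is a vertex of $\mathcal B^2$. The state-input pair therefore lies in the single piece $S_{h,-v}$, and its letter at time $p+1+j$ is $\sigma_j$. The input at that time depends on the word only through $\sigma_0,\dots,\sigma_{j+p-1}$. Thus $j\mapsto y(p+1+j)$ defines a $(p,\theta^*)$-strategy on the proper words. By (T2), $\theta^*\ge\eta_p$, so $\theta(0)\ge\kappa^p\eta_p$. ∎

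### C. Proof of Lemma 3

*Step 1: Instructions cannot be mixed.* Write a point of $T_s$ as a convex combination of one point from each instruction, with weights $\mu_m$ indexed by the digits. Let $(a'_m,b'_m)$ be the corresponding components. Put $\delta=b-a^2$ and $\delta'=b'-a'^2$. By (8),
$$\begin{aligned}
256\,\delta&=\sum_m\mu_m\big(b'_m-(a'_m)^2\big)+\operatorname{Var}_\mu(m+a'_m),\\
\delta'&=\sum_m\mu_m\big(b'_m-(a'_m)^2\big)+\operatorname{Var}_\mu(a'_m).
\end{aligned}$$
Distinct digits differ by at least $5$, and the numbers $a'_m$ differ by at most $2$. The numbers $m+a'_m$ therefore differ by at least $3$. The identity $\operatorname{Var}_\mu(z_m)=\sum_{m<k}\mu_m\mu_k(z_m-z_k)^2$ gives
$$\delta'\le256\,\delta-5\sum_{m<k}\mu_m\mu_k.\tag{9}$$

Consider any infinite sequence $y(t)$ satisfying the test along a proper word. The reset gives $\delta(1)=0$, so (9) gives $\delta(t)\le0$ thereafter. If $\delta$ ever became negative, it would tend to $-\infty$. This is impossible because $\delta\ge-2$ on $\mathcal B^2$. Thus $\delta(t)=0$ for all $t\ge1$, and by (9) each step executes a single instruction.

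*Step 2: The program is forced.* Put $\omega_t=\sum_{j\ge0}m_{t+j}16^{-j-1}\in[0,1]$, so that $a(1)=\omega_1$. If $a(t)=\omega_t$ and digit $m$ is executed, then
$$m+a(t+1)=m_t+\omega_{t+1}.$$
Hence $|m-m_t|\le2$, which forces $m=m_t$ and $a(t+1)=\omega_{t+1}$. By induction, the $t$-th instruction of the program is executed at time $t$. Conversely, the pairs $(\omega_t,\omega_t^2)$ lie in the box and satisfy (8) along the program.

*Step 3: Property (T1).* Start at $(0,0,\omega,\omega^2)$. On $\mathsf r$, return there and restart the program. On a sign, execute the next instruction.

Whenever $g'$ is free, choose $g'=0$, with one exception. If the last load of a block $(k,c)$ occurs at time $t$, with $k<p$ and $\sigma_{t+k}$ a sign, choose $g'=\sigma_{t+k}$. This letter is within the preview.

If the block is not interrupted by a reset, its check occurs at time $t+k$. For $k<p$, the check reads $c-1\le\theta$. For $k\ge p$, it reads $c\le\theta$. Both hold with $\theta=\eta_p$.

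*Step 4: Property (T2).* Suppose there is a $(p,\theta)$-strategy on the proper words. Take a block $(k,c)$ with $k\ge p$, and let its last load be instruction $t$. Compare the word $\mathsf r{+}{+}{+}\cdots$ with the word obtained by changing position $t+k\ge2$ to $-$.

Both words are proper and agree through position $t+p-1$, so they produce the same guess $g(t+1)$. By Step 2, this guess is held until the check. The two checks give $c-g\le\theta$ and $c+g\le\theta$, so $c\le\theta$. Taking the supremum over such blocks gives $\eta_p\le\theta$. ∎

### D. Proof of Lemma 4

We use the Davis–Putnam–Robinson–Matiyasevich theorem [16]. It states that, from a program enumerating a set of tuples of positive integers, one can compute an integer polynomial whose positive integer zeros project onto that set. Thus there is an integer polynomial $F$ in $l\ge3$ variables such that, for positive integers $n_1,n_2,n_3$,
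$$\frac{n_2}{n_3}<\eta_{n_1}\iff\exists\,n_4,\dots,n_l\ge1:\ F(n_1,\dots,n_l)=0.$$
The word will supply a zero of $F$ and then demand a prediction $n_1$ steps ahead, with stake $n_2/n_3$.

*Step 1: Reading the word.* A configuration $\chi$ consists of a phase $\phi\in\{1,\dots,l+2\}$ and counters $n_1,\dots,n_l,\tau$. The initial configuration $\chi_0$ has phase $1$ and all counters zero. Signs act as follows:

- In a phase $\phi\le l$, the sign $+$ increments $n_\phi$, and $-$ advances the phase.
- In phases $l+1$ and $l+2$, either sign increments $\tau$ and leads to phase $l+2$.

Along an admissible word, all $n_i$ are positive once phase $l+1$ is reached.

Put $V=F^2+(\tau-n_1)^2$. Let $\psi(\chi)$ list all products of a phase indicator and a monomial in the counters of degree at most $1+\deg V$. Within each phase, a sign translates the counters by a fixed vector. Hence reading $s$ multiplies $\psi$ by an integer matrix $M_s$. There are also integer row vectors $\alpha,\beta,\nu$ with
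$$\alpha\psi=n_2\mathbf 1_{\phi=l+1},\qquad\beta\psi=n_2(1-2V)\mathbf 1_{\phi=l+2},\qquad\nu\psi=n_3.$$
Choose a rational $\rho\in(0,1]$ with $\rho\|M_s\|_\infty\le1$ for both signs.

*Step 2: The test.* Let $y=(g,\xi,\zeta)$, where $\xi$ and $\zeta$ have the dimension of $\psi$. Within $[0,1]\times\mathcal B^q\times\mathcal B^q$, define $T_{\mathsf r}$ by
$$y'=(0,\psi(\chi_0),\vartheta\psi(\chi_0))\quad\text{for some }\vartheta\in[0,\theta],$$
and define $T_s$ by
$$\xi'=\rho M_s\xi,\qquad\zeta'=\rho M_s\zeta,\qquad|g'-\rho g|\le\rho\,\alpha\xi,\qquad\beta\xi-sg\le\nu\zeta.$$
These rational polytopes form a test.

After a reset followed by $j$ signs, we have $\xi=\rho^j\psi(\chi)$ and $\zeta=\vartheta\xi$. In terms of $G=\rho^{-j}g$, the inequalities become
$$|G'-G|\le\alpha\psi(\chi),\qquad\beta\psi(\chi)-sG\le\vartheta n_3.\tag{10}$$
Thus $G$ starts at zero, is chosen once in $[-n_2,n_2]$ on leaving phase $l+1$, and then stays constant. The box constraints hold automatically, since $\|\xi\|_\infty\le1$ and $|g|\le\rho^jn_2\le\|\xi\|_\infty$.

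The second inequality in (10) is automatic before phase $l+2$, and also whenever $V\ge1$. Since $V$ is a nonnegative integer, the only remaining case is $V=0$ in phase $l+2$. This occurs exactly when $F=0$ and $n_1$ steps have passed since $G$ was chosen. The constraint is then
$$n_2-sG\le\vartheta n_3.\tag{11}$$

*Step 3: Property (T1).* Start as after a reset, and always use $\vartheta=\eta_p$. When $G$ is chosen at time $t$, set $G=n_2\sigma_{t+n_1}$ if $n_1<p$ and that letter is a sign. Otherwise set $G=0$.

Suppose (11) arises. If $n_1<p$, its left side is zero. If $n_1\ge p$, it holds because $F=0$ implies $n_2/n_3<\eta_{n_1}\le\eta_p$.

*Step 4: Property (T2).* Suppose there is a $(p,\theta)$-strategy on the proper words. Take any positive rational $n_2/n_3<\eta_p$, and complete $(p,n_2,n_3)$ to a positive zero of $F$. Consider the two proper words
$$\mathsf r\ {+}^{n_1}{-}\ \cdots\ {+}^{n_l}{-}\ {+}^{p}\ s\ {+}{+}{+}\cdots,\qquad s=\pm1.$$
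The guess $G$ is chosen at the first letter of the displayed run ${+}^p$, when $s$ is not yet visible. Both words therefore produce the same $G$ and $\vartheta$. Adding the two instances of (11) gives $n_2/n_3\le\vartheta\le\theta$. Taking the supremum yields $\eta_p\le\theta$. ∎
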